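\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}\,}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\title{On the expected maximum of a random assignment process: a short proof for slowly varying quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lifshits and Tadevosian proved that the maximal assignment in an $n\times n$ matrix with i.i.d.\ integrable entries has expectation $n\,g(1/n)(1+o(1))$, provided that the tail quantile function $g$ of the entries tends to infinity and varies slowly at zero. We give a short proof of their theorem. It amounts to summing two geometric series and uses nothing about slow variation beyond the definition.
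\end{abstract}

\section{Introduction}

Fill an $n\times n$ matrix $(X_{ij})$ with independent copies of a real random variable $X$. The sums
\[
   S(\pi)=\sum_{i=1}^n X_{i\pi(i)},
\]
indexed by the permutations $\pi$ of $\{1,\dots,n\}$, form the \textit{random assignment process}. This note concerns the growth of its expected maximum.

The best known results on this process deal with the minimum for nonnegative entries. For standard exponential $X$, the expected minimum tends to $\pi^2/6$, as predicted by M\'ezard and Parisi \cite{MP} and proved by Aldous \cite{Aldous}. Its exact value $\sum_{k\le n}k^{-2}$ was established by Linusson and W\"astlund \cite{LW} and by Nair, Prabhakar and Sharma \cite{NPS}.

When $X$ is unbounded above, the maximum is governed by the upper tail. Frenk, van Houweninge and Rinnooy Kan \cite{FHR} estimated the expected optimal assignment through extreme order statistics, including for unbounded distributions. For standard Gaussian entries, the asymptotics $n\sqrt{2\log n}$ is due to Mordant and Segers \cite{MS}, and was found independently by Lifshits and Tadevosian \cite{LTGauss}. Cheng, Liu, Tkocz and Xu \cite{CLTX} obtained high-probability asymptotics for symmetric entries with light and regular tails. The general theorem reproved here belongs to Lifshits and Tadevosian \cite{LT}. Moskalenko \cite{Mos} extended it to rectangular matrices, taking its i.i.d.\ part \eqref{e:iid} from \cite{LT}.
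\medskip

To state it, take independent copies $X_1,X_2,\dots$ of $X$ and write
\[
   M_n=\max_{1\le i\le n}X_i,\qquad \MM_n=\max_\pi S(\pi),\qquad X^-=\max(-X,0).
\]
The tail quantile function of $X$ is
\[
   g(p)=\inf\{r:\ \P(X\ge r)\le p\},\qquad 0<p<1.
\]

\begin{thm}[Lifshits and Tadevosian]\label{t:main}
Suppose that

1) $\E X^-<\infty$;

2) as $p\to0$, we have $g(p)\to\infty$ and $g(cp)/g(p)\to1$ for each $c>0$.
\medskip

\noindent Then, as $n\to\infty$,
\begin{equation}\label{e:iid}
   \E M_n=g(1/n)\,(1+o(1))
\end{equation}
and
\begin{equation}\label{e:ass}
   \E\MM_n=n\,g(1/n)\,(1+o(1)).
\end{equation}
\end{thm}

Assumption 1) is written as in \cite{Mos}; it follows from the condition $\E|X|<\infty$ imposed in the arXiv version of \cite{LT}. It ensures that all expectations below are defined in $(-\infty,+\infty]$.

We obtain both assertions at once by showing that, for each fixed $\delta\in(0,1/2)$ and all large $n$,
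\begin{equation}\label{e:chain}
   (1-\delta)\,g\Big(\frac1{\delta n}\Big)-\E X^-
   \ \le\ \frac{\E\MM_n}{n}\ \le\ \E M_n\ \le\ \frac{g(\delta/n)}{1-2\delta}\,.
\end{equation}

The proof in \cite{LT} first establishes both halves of \eqref{e:iid} and then applies \eqref{e:iid} to samples of varying size along a greedy assignment, treating the last rows separately. It uses Karamata's representation theorem and four limits in auxiliary parameters. One can also approach \eqref{e:iid} through the classical theory of relatively stable maxima and their moments (Gnedenko \cite{Gne}, Pickands \cite{Pick}), which moves the work into the cited theorems.

We keep three simple tools from \cite{LT}: comparison with the row maxima, Markov's inequality for a lower bound on an expectation, and the greedy assignment. The last was used for Gaussian entries in \cite{MS,LTGauss} and goes back at least to Kurtzberg \cite{Kur}. The saving comes from two changes.

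First, we compare all the greedy entries with \emph{the same} quantile $g(p)$. On average, at most $1/p$ of them fall below it, whatever $n$ is. This bounds $\E\MM_n$ from below directly, with no asymptotics for $M_n$ and no splitting of the rows. The lower half of \eqref{e:iid} becomes a consequence. (A common threshold also appears in \cite{CLTX}, combined with the Erd\H{o}s--R\'enyi theorem on perfect matchings; see Section \ref{s:ex}.)

Second, we bound $M_n$ from above using the levels $g(\delta^k/n)$, $k\ge1$. Since the first level is already rarely exceeded, the crude inequality $g(\delta p)\le2g(p)$ is enough to give the sharp constant. Iterating such an inequality is a standard device, related to Potter's bounds \cite{BGT}. Here it replaces both the representation theorem and the estimates of tail integrals.
\medskip

Section \ref{s:bounds} contains the two estimates. Section \ref{s:comp} joins them into \eqref{e:chain} and completes the proof. Section \ref{s:ex} gives examples.

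\section{Bounds for the expected maxima}\label{s:bounds}

By the definition of $g$, the probability $\P(X\ge r)$ is at most $p$ for $r>g(p)$ and exceeds $p$ for $r<g(p)$. Letting $r$ tend to $g(p)$ from either side gives
\begin{equation}\label{e:q}
   \P(X>g(p))\ \le\ p\ \le\ \P(X\ge g(p)),
\end{equation}
whether or not the distribution has atoms.

\subsection{Lower bound}

\begin{prop}\label{p:low}
If $\E X^-<\infty$, $0<p<1$ and $g(p)\ge0$, then for every $n$
\[
   \E\MM_n\ \ge\ (n-1/p)\,g(p)-n\,\E X^-.
\]
\end{prop}

\begin{proof}
Go through the rows in order, and in each take the largest entry among the columns not yet used (the leftmost one in case of a tie). Let $L_k$ be the entry taken when $k$ columns are available. These columns are determined by the earlier rows, which are independent of the current one, so $L_k$ has the law of $M_k$. Hence $\P(L_k<g(p))\le(1-p)^k$ by \eqref{e:q}, and $\E L_k^-\le\E X^-$ because $M_k\ge X_1$. Since $L_k\ge g(p)\ind{L_k\ge g(p)}-L_k^-$, we get
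\[
   \E\MM_n\ \ge\ \sum_{k=1}^n\E L_k
   \ \ge\ g(p)\Big(n-\sum_{k=1}^n(1-p)^k\Big)-n\,\E X^-.
\]
The geometric sum is at most $1/p$.
\end{proof}

\subsection{Upper bound}

\begin{prop}\label{p:up}
If $0<\delta<1/2$ and $0<g(\delta p)\le2g(p)$ for all $p\in(0,\delta/n]$, then
\[
   \E M_n\ \le\ \frac{g(\delta/n)}{1-2\delta}\,.
\]
\end{prop}

\begin{proof}
Put $r_k=g(\delta^k/n)$ for $k\ge1$. The hypothesis gives $0<r_{k+1}\le2^kr_1$, and \eqref{e:q} gives $\P(M_n>r_k)\le n\,\P(X>r_k)\le\delta^k$. In particular, almost surely $M_n\le r_j$ for some $j$. For the first such $j$, the term $r_j$ is present on the right of
\[
   M_n\ \le\ r_1+\sum_{k\ge1}r_{k+1}\ind{M_n>r_k},
\]
so this inequality holds almost surely. Taking expectations,
\[
   \E M_n\ \le\ r_1\sum_{k\ge0}(2\delta)^k=\frac{r_1}{1-2\delta}\,.\qedhere
\]
\end{proof}

\section{Comparison of $M_n$ and $\MM_n$}\label{s:comp}

\begin{proof}[Proof of Theorem \ref{t:main}]
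No assignment exceeds the sum of the row maxima, so $\E\MM_n\le n\,\E M_n$. Fix $\delta\in(0,1/2)$. By assumption 2), for all large $n$ we may apply Proposition \ref{p:low} with $p=1/(\delta n)$, as well as Proposition \ref{p:up}. These three inequalities are \eqref{e:chain}.

Divide \eqref{e:chain} by $g(1/n)$ and let $n\to\infty$. By assumption 2), the left end tends to $1-\delta$ and the right end to $1/(1-2\delta)$. As $\delta$ is arbitrarily small, both middle terms tend to $1$. This is \eqref{e:iid} and \eqref{e:ass}.
\end{proof}

\begin{rem}
The same proof covers the $n\times m$ matrices, $n\le m$, of \cite[Theorem 2]{Mos}, where $\pi$ ranges over injections. In Proposition \ref{p:low} the index $k$ now runs from $m-n+1$ to $m$. The average of $(1-p)^k$ over this range is at most its average over $1\le k\le m$, hence at most $1/(mp)$. Thus the expected maximal assignment, divided by $n$, lies between $(1-\delta)g(1/(\delta m))-\E X^-$ and $\E M_m$ for large $m$. Under assumptions 1) and 2), it is therefore $g(1/m)(1+o(1))$ as $m\to\infty$, uniformly in $n\le m$.
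\end{rem}

\section{Examples}\label{s:ex}

Each distribution in the table satisfies the assumptions of Theorem \ref{t:main}. The last column gives the common leading term of $\E M_n$ and $\E\MM_n/n$. The first two rows are among the examples of \cite{LT}.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
Law of $X$ & $g(p)$ & Leading term\\
\hline
$\mathcal N(0,1)$ & $\sim\sqrt{2\log(1/p)}$ & $\sqrt{2\log n}$\\
$\mathrm{Exp}(1)$ & $\log(1/p)$ & $\log n$\\
$\P(X\ge r)=e^{-r^\alpha}$, $r\ge0$, $\alpha>0$ & $(\log(1/p))^{1/\alpha}$ & $(\log n)^{1/\alpha}$\\
$\P(X\ge r)=e^{-(\log r)^2}$, $r\ge1$ & $e^{\sqrt{\log(1/p)}}$ & $e^{\sqrt{\log n}}$\\
\hline
\end{tabular}
\end{center}

A final example shows why Proposition \ref{p:low} allows some entries to fall below the threshold. For a continuous tail, a permutation with \emph{all} entries at least $g(p)$ is likely to exist only once $p$ is of order $(\log n)/n$, the range used in \cite{CLTX}. Let $h(t)=t/\log t$ and take $X\ge0$ with $g(p)=e^{h(\log(1/p))}$ for small $p$. Since $h'(t)\sim1/\log t$, the mean value theorem shows that $g$ is slowly varying, while
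\[
   \frac{g\big(c\,(\log n)/n\big)}{g(1/n)}\to e^{-1}\qquad\text{for each } c>0.
\]
Theorem \ref{t:main} applies to this distribution, but a threshold in that range would lose a factor $e$.

\end{document}
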